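\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dx}{\Delta x}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{High order semi-Lagrangian schemes with very small time steps for uniformly elliptic Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error bounds for semi-Lagrangian schemes with truncated high order interpolation require a mesh size $\dx$ much smaller than the time step $h$. Yet these schemes are run successfully with $h\ll\dx^2$. We study this opposite regime for stationary, periodic, uniformly elliptic Hamilton-Jacobi-Bellman equations. We first take untruncated interpolation of degree $M\ge2$ at the cell ends and the Gauss points, in any dimension and under a Cordes condition. For all $0<h\le c\dx^2$ the scheme has a unique solution and converges. For smooth solutions its $H^1$ error is $O(h+\dx^M)$, with an extra term $\sqrt h\dx$ if $M=3$. With truncation, the scheme is not consistent when $h=o(\dx^2)$. We prove that all solutions of the truncated quadratic scheme nevertheless converge uniformly in this regime, in dimension two and under an explicit bound on the anisotropy of the diffusion.
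\end{abstract}

\noindent{\bf Keywords:} Hamilton-Jacobi-Bellman equations, semi-Lagrangian schemes, truncated interpolation, spline collocation.

\vspace{2mm}
\noindent{\bf MSC2020:} 65N12, 65N35, 49L25.

\section*{Introduction}

On the torus $\T^N=\R^N/\mathbf Z^N$, consider the equation
\begin{equation}\label{hjb}
F(x,u,Du,D^2u):=\sup_{\alpha\in\mathcal A}\left\{-\tr[a^\alpha(x)D^2u]-b^\alpha(x)\cdot Du+c^\alpha(x)u-f^\alpha(x)\right\}=0,
\end{equation}
where $\mathcal A$ is a compact metric space and $a^\alpha=\frac12\sigma^\alpha\sigma^{\alpha t}$ for an $N\times P$ matrix $\sigma^\alpha$ with columns $\sigma_i^\alpha$. Given a time step $h$, let $Z=Z^\alpha(x)$ take each of the $2P$ values $hb^\alpha(x)\pm\sqrt{Ph}\,\sigma_i^\alpha(x)$ with probability $1/(2P)$. We call the points $x+Z$ the \emph{feet} of $x$. The scheme of Camilli and Falcone \cite{CF95} is built on the operator
\begin{equation}\label{scheme}
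S[\phi]=\sup_{\alpha\in\mathcal A}\left\{-(1-hc^\alpha)\mathcal D^\alpha\phi+c^\alpha\phi-f^\alpha\right\},\qquad
\mathcal D^\alpha\phi(x)=\frac{\E\,\phi(x+Z)-\phi(x)}h .
\end{equation}
The equation $S[\phi]=0$ is imposed at the nodes of a grid with cells of size $\dx$, and $\phi$ is interpolated from its nodal values.

With linear interpolation the scheme is monotone, and it converges when $\dx^2=o(h)$ \cite{BS91,DJ13}. Warin \cite{War16,War19} uses a Lagrange interpolant of degree $M\ge2$ on each cell, truncated to the range of the nodal values of that cell. He obtains the error bound $O(h^{1/4}+\dx/h)$ by treating the result as a perturbation of a monotone scheme. The analysis of other $\epsilon$-monotone or filtered schemes \cite{BFF15,BPR18} follows the same principle. Recently Basti and Camilli \cite{BC26} gave a criterion based on local comparison. They apply it in dimension one, to a semi-Lagrangian scheme for first order equations with $\dx=o(h)$ and to a $Q^2$ scheme for Isaacs equations. For advection-diffusion equations, the estimates for high order semi-Lagrangian schemes in \cite{Fer10,Tak25} also contain negative powers of $h$. For pure transport it is known that these can be removed \cite{CDM13}.

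The experiments of \cite{War19} lie far from this theory. All the semi-Lagrangian runs have $\dx/h>30$. In one of them $\dx/h=500$, $\dx^2/h=50$ and even $\dx^3/h=5$, and still the error of the quadratic scheme is $0.0065$. So we ask: \emph{what does the scheme compute when $h$ is much smaller than $\dx^2$, and does it converge?}

The answer comes from the kinks of a cellwise interpolant. At a node on the boundary of a cell, $\mathcal D^\alpha$ multiplies the jump of the derivative by $h^{-1/2}$, so the scheme acts as a penalty enforcing $C^1$ continuity. At an interior node it imposes \eqref{hjb}. The scheme is therefore close to a spline collocation method. For uniformly elliptic equations with Lipschitz coefficients we prove two results.
\begin{itemize}
\item Theorem \ref{th1} concerns the scheme without truncation, with interior nodes at the Gauss points. For $M=2$ these are the nodes of \cite{War19}. Under a Cordes condition, in any dimension, the scheme converges with an error bound valid on the whole range $0<h\le c\dx^2$. For smooth solutions and small $h$ the order is $M$.
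\item Theorem \ref{th2} concerns the truncated quadratic scheme of \cite{War19} itself, in dimension two, for diffusions of moderate anisotropy (assumption \ref{A3}). Its consistency error is unbounded when $h=o(\dx^2)$. Nevertheless exact solutions exist, and all of them converge to the viscosity solution in this regime.
\end{itemize}
To our knowledge these are the first convergence results for schemes of the form \eqref{scheme}, with nonzero diffusion, that need no lower bound on $h$ in terms of $\dx$. They do not cover degenerate equations, the range $h\lesssim\dx\lesssim\sqrt h$, or the convergence of the fixed point iteration. For the truncated scheme we obtain neither a rate nor uniqueness.

Two ingredients are borrowed. The use of the Cordes condition and of the Miranda-Talenti inequality for non monotone discretizations of \eqref{hjb} is due to Smears and S\"uli \cite{SS14}; discrete versions of that inequality for continuous elements are in \cite{NW19,GaT22}. Collocation at Gauss points goes back to \cite{dBS73,DD74}, and identity \eqref{sbp} below is the summation by parts formula of Douglas and Dupont with jumps added; see \cite{Bia98} for linear elliptic problems. Our contribution is the link with semi-Lagrangian schemes and the analysis of the truncation. The truncation is not a small perturbation here, but at the midpoints of the edges it has a favorable sign in a discrete Miranda-Talenti identity.

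The last section compares these results with the tests of \cite{War19}. The letter $C$ denotes constants independent of $h$ and $\dx$.

\section{Main result without truncation}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_0$ for the supremum norm, and $z^\pm=\max(\pm z,0)$.

\begin{assumption}\label{A1}
The functions $\sigma,b,c,f$ are continuous on $\T^N\times\mathcal A$ and Lipschitz in $x$, uniformly in $\alpha$. For some $\lambda>0$, $c^\alpha\ge\lambda$ and $a^\alpha\ge\lambda\Id$.
\end{assumption}

The next assumption is the Cordes condition of \cite{SS14}. It is not used in section \ref{sec2}.

\begin{assumption}\label{A2}
There are $\mu>0$ and $\delta\in(0,1]$ such that, for all $x$ and $\alpha$,
\[
(N+\delta)\Big(|a^\alpha|^2+\frac{|b^\alpha|^2}{2\mu}+\frac{(c^\alpha)^2}{\mu^2}\Big)\le\Big(\tr a^\alpha+\frac{c^\alpha}\mu\Big)^2 .
\]
\end{assumption}

We recall two known facts. The first is the Evans-Krylov-Safonov theorem \cite{Saf89,CC95}. The second is the strong maximum principle in $W^{2,N}$ \cite[Theorem 9.6]{GT01}, applied to a difference of solutions.

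\begin{proposition}\label{reg}
Under assumption \ref{A1}, equation \eqref{hjb} has a unique viscosity solution $u$, and $u\in C^{2,\theta}(\T^N)$ for some $\theta\in(0,1)$. If $N=2$, any function in $H^2(\T^2)$ that satisfies \eqref{hjb} almost everywhere equals $u$.
\end{proposition}

Fix $M\ge2$, let $1/\dx\ge3$ be an integer, and set
\[
\eps=\sqrt h/\dx .
\]
In dimension one, the nodes of a cell are its two ends and its $M-1$ Gauss-Legendre points. Each Gauss point carries its quadrature weight, and each point of $\dx\,\mathbf Z$ carries the weight $\dx$. Let $V$ be the space of continuous piecewise polynomials of degree $M$, and $V^1$ its subspace of $C^1$ functions. In dimension $N$, the nodes, the weights, $V$ and $V^1$ are tensor products. Cells are closed. A function in $V$ is identified with its nodal values.

For a node $x$, let $K(x)=\{k:x_k\in\dx\,\mathbf Z\}$. We call $x$ an \emph{interior} node if $K(x)=\emptyset$, and a \emph{skeleton} node otherwise. We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the weighted $\ell^2$ product and norm over all nodes. The subscripts $G$ and $\Sigma$ restrict the sum to interior and to skeleton nodes. On $V$, $\|\cdot\|$ is uniformly equivalent to the $L^2$ norm. For $W\in V$ put
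\[
A_kW(x)=\begin{cases}\partial_{kk}W(x),&k\notin K(x),\\ \big(\partial_k^+W(x)-\partial_k^-W(x)\big)/\dx,&k\in K(x),\end{cases}
\qquad \tn W^2=\|W\|^2+\sum_k\|A_kW\|^2,
\]
where $\partial_k^\pm$ are the one-sided derivatives. Finally, for a cell $Q$ let $m_W(Q)=\sup_Q(|DW|+|D^2W|)$, and for a node let $m_W(x)=\max_{Q\ni x}m_W(Q)$.

\begin{lemma}\label{MT}
For $W\in V$ we have $\|m_W\|\le C\tn W$. For $W\in V^1$ and $\mu>0$,
\begin{equation}\label{mt}
\|D^2W\|_G^2+2\mu\|DW\|_G^2+\mu^2\|W\|_G^2\le\|\mu W-\tr D^2W\|_G^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let first $N=1$. On a cell, let $\ell(U)$ be the coefficient of $x^M$ in $U$, and let $\kappa>0$ be the integral of the square of the monic polynomial whose roots are the Gauss points. For a polynomial of degree at most $2M-2$, the integral minus the Gauss sum is $\kappa$ times the coefficient of $x^{2M-2}$. Apply this to $(U'W)'$. Its integrals over the cells add up to $-\langle A_1U,W\rangle_\Sigma$, so
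\begin{equation}\label{sbp}
\mathcal E(U,W):=-\langle A_1U,W\rangle=\langle U',W'\rangle_G+M(2M-1)\kappa\sum_{\rm cells}\ell(U)\ell(W).
\end{equation}
Thus $\mathcal E$ is symmetric. Since $\int U'^2=\|U'\|_G^2+M^2\kappa\sum\ell(U)^2$, we have $\mathcal E(U,U)\ge\int U'^2\ge\|U'\|_G^2$.

Tensor products preserve inequalities between nonnegative quadratic forms. In dimension $N$ we get, for $k\ne l$,
\[
\|\partial_kW\|_{L^2}^2\le-C\langle A_kW,W\rangle,\qquad\|\partial_{kl}W\|_{L^2}^2\le C\langle A_kW,A_lW\rangle .
\]
On each cell, $\partial_{kk}W$ is determined by the values of $A_kW$. Equivalence of norms on polynomials now gives the first claim.

In dimension one, $\mathcal E(U,W)=-\langle U'',W\rangle_G$ on $V^1$. So for $W\in V^1$ the same argument gives $-\langle\partial_{kk}W,W\rangle_G\ge\|\partial_kW\|_G^2$ and $\langle\partial_{kk}W,\partial_{ll}W\rangle_G\ge\|\partial_{kl}W\|_G^2$. Expanding the right side of \eqref{mt} ends the proof.
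\end{proof}

A skeleton node may carry up to $N$ jumps, and the scheme provides only one equation there. The next lemma shows that this is enough.

\begin{lemma}\label{pen}
Let the numbers $w_k(x)$ lie in a fixed compact subset of $(0,\infty)$, and put $\mathcal JW(x)=\sum_{k\in K(x)}w_k(x)A_kW(x)$. Each $W\in V$ has a unique decomposition $W=W^1+W^0$ with $W^1\in V^1$ and $W^0=0$ at interior nodes, and
\[
\tn{W^0}+\dx^{-2}\|W^0\|\le C\|\mathcal JW\|_\Sigma,\qquad \tn{W^1}\le C\big(\|W^1\|_G+\|D^2W^1\|_G\big).
\]
Moreover $\|W\|_{H^1}+\|W^1\|_{H^2}\le C\tn W$, and $|W|_0\le C\tn W$ if $N\le3$.
\end{lemma}

\begin{proof}
On $[-1,1]$ the Lagrange basis function of the node $1$ is $\frac{1+\xi}2L_{M-1}(\xi)$, where $L_{M-1}$ is the Legendre polynomial. Differentiating it at $\pm1$ gives, for $k\in K(x)$,
\[
\dx^2A_kW(x)=-2\beta W(x)+(-1)^{M-1}\big(W(x+\dx\,e_k)+W(x-\dx\,e_k)\big)+\cdots,
\]
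with $\beta=1+M(M-1)\ge3$. The omitted terms involve only nearby nodes $x'$ with $K(x')=K(x)\setminus\{k\}$.

Multiply by $w_k(x)$, sum over $k$ and divide by $-2\beta\sum_kw_k(x)$. On the nodes with a given set $K(x)$ we obtain a system with matrix $\Id\pm\beta^{-1}\mathcal P$, where $\mathcal P$ is a nearest neighbor Markov matrix. The row sums of $\mathcal P^j$ equal $1$ and its column sums are at most $(2j+1)^N$. So its $\ell^2$ norm is at most $(2j+1)^{N/2}$, and the Neumann series converges with a uniform bound. By induction on the cardinality of $K(x)$,
\begin{equation}\label{neu}
\|W\|\le C\big(\|W\|_G+\dx^2\|\mathcal JW\|_\Sigma\big).
\end{equation}

For $N=1$ this shows that a function of $V^1$ can be given arbitrary values at the Gauss points, in a unique way, and that $\|\cdot\|\le C\|\cdot\|_G$ on $V^1$. Tensorization gives the decomposition and the bound on $W^1$. The bound on $W^0$ follows from \eqref{neu}, since $\mathcal JW^0=\mathcal JW$ and $\tn{W^0}\le C\dx^{-2}\|W^0\|$. The last claims follow from lemma \ref{MT}, the Sobolev embedding for $W^1$, and $|W^0|_0\le C\dx^{-N/2}\|W^0\|$.
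\end{proof}

The weights produced by the scheme are
\[
w_k^\alpha(x)=P^{-1/2}\sum_{i=1}^P|\sigma^\alpha_{ki}(x)| .
\]
By assumption \ref{A1} they are bounded above and away from zero. From now on $\eps$ is so small that $hc^\alpha\le\frac12$, and that every cell containing a foot of a node $x$ also contains $x$.

\begin{lemma}\label{exp}
Under assumption \ref{A1}, for $W\in V$ and $\alpha\in\mathcal A$,
\begin{align*}
\big|\mathcal D^\alpha W-\tr[a^\alpha D^2W]-b^\alpha\cdot DW\big|&\le C\eps\,m_W&&\text{at interior nodes},\\
\Big|\mathcal D^\alpha W-\frac1{2\eps}\sum_{k\in K(x)}w_k^\alpha A_kW\Big|&\le C\,m_W&&\text{at skeleton nodes}.
\end{align*}
\end{lemma}

\begin{proof}
We have $|Z|\le C\sqrt h$ and
\begin{equation}\label{mom}
\E Z=hb^\alpha,\qquad\E ZZ^t=2ha^\alpha+O(h^2),\qquad\E Z_k^\pm=\tfrac12\sqrt h\,w_k^\alpha+O(h).
\end{equation}
At an interior node, use Taylor's formula and $|D^3W|\le Cm_W/\dx$. At a skeleton node, use
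\[
W(x+z)-W(x)=\sum_kz_k\frac{\partial_k^+W+\partial_k^-W}2+\frac{\dx}2\sum_{k\in K(x)}|z_k|A_kW+O(|z|^2m_W).\qedhere
\]
\end{proof}

The following estimate takes the place of a discrete comparison principle.

\begin{lemma}\label{stab}
Under assumptions \ref{A1} and \ref{A2} there is $\eps_0>0$, independent of $\dx$, such that for $\eps\le\eps_0$ and $U,\tilde U\in V$,
\[
\tn{U-\tilde U}\le C\big(\|S[U]-S[\tilde U]\|_G+\eps\|S[U]-S[\tilde U]\|_\Sigma\big).
\]
\end{lemma}

\begin{proof}
Let $W=U-\tilde U$ and $r=S[U]-S[\tilde U]$. At each node, $r$ is a convex combination of two of the numbers $-(1-hc^\alpha)\mathcal D^\alpha W+c^\alpha W$. At skeleton nodes, lemma \ref{exp} gives $\eps r=-\frac12\mathcal JW+O(\eps(m_W+|W|))$, with weights as in lemma \ref{pen}. Hence
\begin{equation}\label{s1}
\tn{W^0}\le C\eps\big(\|r\|_\Sigma+\tn W\big).
\end{equation}
At interior nodes $r=\mathcal LW+O(\eps m_W)$, where $\mathcal LW=-\tr[aD^2W]-b\cdot DW+cW$ and $(a,b,c)$ is a convex combination of the $(a^\alpha,b^\alpha,c^\alpha)$. So
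\begin{equation}\label{s2}
\|\mathcal LW^1\|_G\le\|r\|_G+C\eps\tn W+C\tn{W^0}.
\end{equation}
After taking square roots, assumption \ref{A2} defines a convex cone, so it holds for $(a,b,c)$. As in \cite{SS14}, let $\gamma=(\tr a+c/\mu)/(|a|^2+|b|^2/(2\mu)+c^2/\mu^2)$. Then $\gamma\le C$ and
\[
|\gamma a-\Id|^2+\gamma^2|b|^2/(2\mu)+(\gamma c/\mu-1)^2\le1-\delta .
\]
With $g=\mu W^1-\tr D^2W^1$, the Cauchy-Schwarz inequality and \eqref{mt} give $\|\gamma\mathcal LW^1-g\|_G\le\sqrt{1-\delta}\,\|g\|_G$. Using \eqref{mt} again and lemma \ref{pen},
\begin{equation}\label{s3}
\tn{W^1}\le C\|g\|_G\le C\|\mathcal LW^1\|_G .
\end{equation}
Combine \eqref{s1}, \eqref{s2} and \eqref{s3}, and absorb $C\eps\tn W$.
\end{proof}

\begin{theorem}\label{th1}
Let assumptions \ref{A1} and \ref{A2} hold, let $M\ge2$, and let $0<h\le\eps_0^2\dx^2$. There is exactly one $U\in V$ with $S[U]=0$ at all nodes, and it has the following properties.
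\begin{enumerate}
\item[(i)] $\|U-u\|_{H^1}\le C\dx^\theta$, with $\theta$ as in proposition \ref{reg}.
\item[(ii)] If $u\in C^{M+2}$, then
\[
\|U-u\|_{H^1}\le\begin{cases}C(h+\dx^M),&M\ne3,\\ C(h+\sqrt h\dx+\dx^3),&M=3.\end{cases}
\]
\item[(iii)] As $h\to0$ with $\dx$ fixed, $U$ tends to the unique function of $V^1$ that satisfies \eqref{hjb} at all interior nodes.
\end{enumerate}
If $N\le3$, the bounds in (i) and (ii) also hold for $|U-u|_0$.
\end{theorem}

\begin{proof}
As a map on nodal values, $S$ is continuous. By lemma \ref{stab} it is injective with closed range. Its range is open by invariance of domain, so it is bijective.

We compare $U$ with a $C^1$ approximation $\Pi u$ of $u$. Let $\chi$ be a $1$-periodic $C^1$ function which on $[0,1]$ is a polynomial with $\chi^{(M+1)}=1$ and with $\chi''=0$ at the Gauss points. It exists because $\chi''$ is then a multiple of a Legendre polynomial of degree $M-1\ge1$, and so has mean zero. If $p$ is a polynomial of degree at most $M+1$ on $\R$, then $p-\dx^{M+1}p^{(M+1)}\chi(\cdot/\dx)$ is a $C^1$ spline of degree $M$. Each of its B-spline coefficients is a linear form in $p$. Write it as a combination of the values of $p$ at $M+2$ points in the support of that B-spline, in a way invariant under scaling and under translation by $\dx$. These formulas define a local operator on continuous functions. Its tensor power $\Pi$ maps $C(\T^N)$ to $V^1$. On a cell, $|D^j\Pi g|$ is at most $C\dx^{-j}$ times the supremum of $|g|$ within distance $C\dx$. For polynomials $p$ of total degree at most $M+1$,
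\begin{equation}\label{pi}
p-\Pi p=\sum_k\partial_k^{M+1}p\;\chi_k,\qquad\chi_k(x)=\dx^{M+1}\chi(x_k/\dx).
\end{equation}
Note also that $|\mathcal D^\alpha g(x)|$ is at most $C$ times the $W^{2,\infty}$ norm of $g$ on the cells containing the node $x$.

Since $u\in C^{2,\theta}$ and $\Pi$ reproduces quadratics, $\|u-\Pi u\|_{W^{2,\infty}}\le C\dx^\theta$. Also $|S[u]|\le Ch^{\theta/2}\le C\dx^\theta$. So $|S[\Pi u]|\le C\dx^\theta$, and lemma \ref{stab} gives $\tn{U-\Pi u}\le C\dx^\theta$. By lemma \ref{pen} this proves (i), in both norms.

If $u\in C^{M+2}$, then $|S[u]|\le Ch$. Apply \eqref{pi} to the Taylor polynomial of $u$ at a node $x$. On the cells containing $x$ we get
\[
u-\Pi u=\sum_k\partial_k^{M+1}u(x)\chi_k+O(\dx^M)\quad\text{in }W^{2,\infty}.
\]
It remains to bound $\mathcal D^\alpha\chi_k(x)$. As $|\chi_k|+|D\chi_k|\le C\dx^M$, the drift may be dropped at a cost $O(\dx^M)$. What is left is a bounded combination of terms
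\[
\eps^{-2}\dx^{M-1}\big(\chi(\xi+s)+\chi(\xi-s)-2\chi(\xi)\big),\qquad\xi=x_k/\dx,\quad|s|\le C\eps .
\]
If $k\notin K(x)$, then $\chi''(\xi)=0$. The term is zero for $M=2$, and $O(\eps^2\dx^{M-1})=O(h)$ for $M\ge3$. If $k\in K(x)$ and $M$ is even, the term is zero because $\chi''$ is odd. If $k\in K(x)$ and $M$ is odd, it is $O(\dx^{M-1})$. This last case occurs only at skeleton nodes, so in lemma \ref{stab} it contributes $C\eps\dx^{M-1}=C\sqrt h\dx^{M-2}$, which is $O(h+\dx^M)$ for $M\ge5$. This proves (ii).

Finally let $h\to0$ with $\dx$ fixed. By (i), $U$ stays bounded. By lemmas \ref{exp} and \ref{pen}, $U^0\to0$ and every limit point satisfies \eqref{hjb} at the interior nodes. By \eqref{s3} at most one function of $V^1$ does so.
\end{proof}

\section{The truncated quadratic scheme}\label{sec2}

In this section $N=M=2$. The nodes are the centers $x_Q$ of the cells, the midpoints of the edges, which we call \emph{face nodes}, and the vertices. All have weight $\dx^2$. For $U\in V$, let $\underline U_Q$ and $\overline U_Q$ be the smallest and the largest of its nine nodal values on $Q$. Assign to each point $x$ a cell $Q(x)\ni x$, by any rule independent of $U$. The truncated interpolant of \cite{War19} is
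\[
\hat U(x)=\max\big(\underline U_{Q(x)},\min(U(x),\overline U_{Q(x)})\big).
\]
The scheme, in the form that is iterated there, reads
\begin{equation}\label{trunc}
S[\hat U]=0\quad\text{at all nodes}.
\end{equation}

\begin{remark}
This scheme is not consistent as $\eps\to0$. Take $b^\alpha=0$ and $U(x)=-|x-x_Q-\frac18\dx\,e_1|^2$ on $Q$. Then $\overline U_Q=U(x_Q)$, and \eqref{mom} gives $\mathcal D^\alpha\hat U(x_Q)\le-w_1^\alpha/(8\eps)$.
\end{remark}

We replace assumption \ref{A2} by a condition that involves neither $b$ nor $c$.

\begin{assumption}\label{A3}
For all $x$ and $\alpha$, the ratio of the two eigenvalues of $a^\alpha(x)$ is at most $3$, and $\frac23\le w_1^\alpha(x)/w_2^\alpha(x)\le\frac32$.
\end{assumption}

For instance, it holds if each $\sigma^\alpha(x)$ is symmetric positive definite with condition number at most $\frac32$. The size and the principal axes of the diffusion may depend freely on the control.

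\subsection{Where the truncation acts}

Until theorem \ref{th2} we work in the following setting. Assumptions \ref{A1} and \ref{A3} hold. We have a sequence of parameters with $\dx\to0$ and $\eps\to0$, whose index $j$ is mostly omitted. The function $U=U_j$ solves \eqref{trunc} with $f^\alpha$ replaced by $\vartheta_jf^\alpha$, where $\vartheta_j\to\vartheta\in[0,1]$, and
\[
\tn U\le C .
\]
In $S$ and $F$ we replace $f^\alpha$ by $\vartheta_jf^\alpha$ and $\vartheta f^\alpha$. The factors $\vartheta_j$ will serve later to prove the bound on $\tn U$.

By lemma \ref{pen}, $U^1$ is bounded in $H^2$ and $\|U^0\|\le C\dx^2$. Along a subsequence, therefore, $U\to v$ uniformly and in $H^1$, with $v\in H^2$. Applying $\Pi$ to smooth approximations of $v$, we choose $\Phi\in V^1$ with $\Phi\to v$ in $H^2$. Put $W=U-\Phi$ and $m=m_U$. Then $\tn W\le C$ and $\|W\|\to0$, and the derivatives of $W$ and $U$ have the same jumps.

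A family $e$ of numbers indexed by nodes, cells or segments is called \emph{bounded} if $\dx^2\sum e^2\le C$, and \emph{negligible} if $\dx^2\sum e^2\to0$. Thus $m$ is bounded and $\eps(1+m)$ is negligible.

\begin{definition}
A node $x$ is \emph{high} in the cell $Q$ if, for some control, one of its feet satisfies $Q(x+z)=Q$ and $U(x+z)>\overline U_Q$. It is \emph{low} in $Q$ if the same holds with $U(x+z)<\underline U_Q$. It is high, or low, if it is so in some cell.
\end{definition}

\begin{lemma}\label{high}
If $x$ is high in $Q$, then $\overline U_Q-U(x)\le C\eps\dx^2m(Q)$. The symmetric statement holds for low nodes.
\end{lemma}

\begin{proof}
Let $d=\overline U_Q-U(x)$, let $p$ be the gradient of $U|_Q$ at $x$, and let $x+z$ be the foot in the definition. For $L=\dx/(2\max_k|z_k|)\ge1/(C\eps)$, the point $x+Lz$ is in $Q$. An affine function attains its maximum over $Q$ at a vertex, so $L\,p\cdot z\le d+C\dx^2m(Q)$. Hence
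\[
d<U(x+z)-U(x)\le p\cdot z+Chm(Q)\le C\eps d+C\eps\dx^2m(Q).\qedhere
\]
\end{proof}

A \emph{segment} is an edge of a cell or one of its two medians. For a segment $I$ with ends $x,x'$ and midpoint $x_I$, let $s(x,I)$ be the derivative of $U$ at $x$ in the direction of $x'$, divided by $\dx$. Let $y_U(I)$ and $y(I)$ be minus the second derivatives of $U$ and $W$ along $I$. Since $U$ is quadratic on $I$,
\begin{equation}\label{seg}
s(x,I)+s(x',I)=y_U(I),\qquad U(x_I)-U(x)=\tfrac12\dx^2\big(s(x,I)-\tfrac14y_U(I)\big).
\end{equation}
If $k\in K(x)$ and $I,I'$ are the two segments parallel to $e_k$ that end at $x$, then $A_kW(x)=s(x,I)+s(x,I')$. At a face node we call this jump $J(x)$.

We define the \emph{overshoots} as follows. Put $o_+(x,I)=s(x,I)^+$ if $x$ is high in a cell containing $I$, and $o_+(x,I)=0$ otherwise. Likewise put $o_-(x,I)=s(x,I)^-$ if $x$ is low in such a cell, and $o_-(x,I)=0$ otherwise.

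\begin{lemma}\label{rel}
The following relations hold up to negligible errors. So do those obtained by changing $(U,W)$ into $(-U,-W)$, which exchanges high with low and $o_+$ with $o_-$.
\begin{enumerate}
\item[(a)] If $x_I$ is high, then $s(x,I)+s(x',I)=y(I)$ and $s(x,I),s(x',I)\ge\frac14y(I)\ge0$.
\item[(b)] For every segment, $o_+(x,I)+o_+(x',I)\le\frac14y(I)^+$.
\item[(c)] Let $x$ be the midpoint of an edge $E$, and $I,I'$ the medians ending at $x$. If $x$ is not high, then $J(x)\le0$. If $x$ is high, then $J(x)\le o_+(x,I)+o_+(x,I')+\frac38y(E)$.
\item[(d)] At each vertex $x$ there is a control $\alpha$ such that
\[
|w_1^\alpha A_1W+w_2^\alpha A_2W|\le\sum_Ew^\alpha_{k(E)}\,(o_++o_-)(x,E),
\]
where $E$ runs over the four edges at $x$ and $e_{k(E)}$ is parallel to $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove the relations with $y_U$ in place of $y$. If $x_I$ is high in $Q$, lemma \ref{high} and \eqref{seg} give $s\ge\frac14y_U(I)-C\eps m(Q)$ at both ends. Adding these gives $y_U(I)\ge-C\eps m(Q)$. This is (a). The derivative $p$ of $U$ along $I$ at $x_I$ satisfies $|p|=\frac12\dx|s(x,I)-s(x',I)|$. So in this case
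\begin{equation}\label{fine}
s(x,I),\ s(x',I)\ge-C\eps m(Q),\qquad|p|\le\dx\big(\tfrac14y_U(I)+C\eps m(Q)\big).
\end{equation}

If an end $x$ is high in $Q\supset I$, the same tools give $s(x,I)\le\frac14y_U(I)+C\eps m(Q)$. This proves (b) when at most one overshoot is nonzero. If both are nonzero, their sum is $y_U(I)$ and is at most $\frac12y_U(I)+C\eps m(x_I)$, so it is negligible.

At a skeleton node $x$, choose $\alpha$ within $1$ of the supremum in \eqref{trunc}. Then $|\mathcal D^\alpha\hat U(x)|\le C$, and lemma \ref{exp} gives
\[
\sum_{k\in K(x)}w_k^\alpha A_kW(x)=\frac{2\eps}h\,\E\big[(U-\hat U)(x+Z)\big]+O\big(\eps(1+m(x))\big).
\]
Suppose $U>\hat U$ at a foot $x+z$. Then $x$ is high in $Q=Q(x+z)$, and
\[
(U-\hat U)(x+z)\le U(x+z)-U(x)\le\sum_k\big(z_k\,\partial_kU|_Q(x)\big)^++Chm(x).
\]
For $k\in K(x)$ the $k$-th term equals $|z_k|\dx\,o_+(x,I)$, where $I$ leaves $x$ in the direction $z_ke_k$. For $k\notin K(x)$ it equals $|p|z_k^+$ or $|p|z_k^-$, with $p$ bounded by \eqref{fine}. By \eqref{mom}, $2\eps h^{-1}\dx\,\E Z_k^\pm=w_k^\alpha+O(\sqrt h)$. This bound and its mirror image give (d). With assumption \ref{A3} it also gives (c).

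It remains to pass from $y_U$ to $y$. We have used $y_U(I)$ only for segments whose midpoint is high or low, or which have a nonzero overshoot. By the inequalities above, such a segment lies in a cell $Q$ with $|s(x,I)|\le Cm(Q)$ at both ends. If it is parallel to $e_k$, it follows that $|\partial_kU|\le C\dx\,m(Q)$ on $Q$. Let $\mathcal F_k$ be the union of these cells. Then $\int_{\mathcal F_k}|\partial_kU|^2\to0$, hence $\int_{\mathcal F_k}|\partial_kv|^2\to0$, and so
\begin{equation}\label{flat}
\big|\mathcal F_k\cap\{\partial_kv\ne0\}\big|\to0 .
\end{equation}
Since $\partial_{kk}v=0$ almost everywhere on $\{\partial_kv=0\}$, we get $\int_{\mathcal F_k}|\partial_{kk}v|^2\to0$. The same then holds for $\Phi$. So $y_U-y$ is negligible on these segments.
\end{proof}

The proof also shows that the overshoots, and the slopes $s$ that occur in (a), are bounded families.

\subsection{An energy estimate}

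We measure the failure of $v$ to solve the equation by the function $t\in L^2$ defined by
\begin{equation}\label{deft}
F(x,v,Dv,D^2v-t(x)\Id)=0 .
\end{equation}
It is well defined by uniform ellipticity. Let $t_Q$ be its mean over $Q$. For adjacent cells, $t_Q-t_{Q'}$ is negligible.

For a cell $Q$, let $y_k=-\partial_{kk}W(x_Q)$ be the values of $y$ on its medians, and put $Y=y_1+y_2$. If $t_Q\ge0$, we call $Q$ \emph{special} when $x_Q$ is high and $Y\le2t_Q$. If $t_Q<0$, we call it special when $x_Q$ is low and $Y\ge2t_Q$. All other cells are \emph{regular}.

\begin{proposition}\label{energy}
We have $\tn W\to0$ and $\dx^2\sum_{Q\ \rm regular}t_Q^2\to0$.
\end{proposition}

\begin{proof}
We shall derive local quadratic inequalities as if negligible errors were zero, which is justified as follows. Let $\Psi$ and $g_i$ be continuous on $\R^d$ and positively homogeneous of degrees $2$ and $1$, with $\Psi\ge0$ wherever all $g_i\le0$. By compactness of the sphere, for every $\eta>0$,
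\[
\Psi(X)\ge-\eta|X|^2-C_\eta\sum_i\big(g_i(X)^+\big)^2 .
\]
So if $X$ is a bounded family and the $g_i(X)^+$ are negligible, then $\sum\Psi(X)\ge-o(\dx^{-2})$. We apply this in each of finitely many cases, according to which nodes are high or low, which overshoots vanish, which cells are special, and the signs of the $t_Q$.

\medskip\noindent\emph{Step 1: an identity.}
At $x_Q$ put $\zeta_1=\dx\,\partial_{112}W$, $\zeta_2=\dx\,\partial_{122}W$ and $\zeta_3=\frac18\dx^2\partial_{1122}W$, and let $R_Q=\frac18(\zeta_1^2+\zeta_2^2)+\zeta_3^2$. For $M=2$, formula \eqref{sbp} reads $\mathcal E(U,W)=\langle U',W'\rangle_G+\frac18\dx^2\langle U'',W''\rangle_G$. Its tensor square is
\[
\sum_{\text{all nodes}}A_1W\,A_2W=\sum_Q\big(\partial_{12}W(x_Q)^2+R_Q\big).
\]
The term on the left is $y_1y_2$ at a center, and $-J(x)y(E)$ at the midpoint $x$ of an edge $E$.

Next use the symmetry of $A_k$ along the lines through the centers. Since $\|W\|\to0$, for smooth $\varphi$ we get
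\[
\sum_QY\varphi(x_Q)-\sum_{\text{face nodes}}J(x)\varphi(x)=o(\dx^{-2}).
\]
As $Y$ and $J$ are bounded, by density we may replace $\varphi(x_Q)$ by $t_Q$, and $\varphi(x)$ by the average $t_x$ of $t_Q$ over the two cells at $x$. With $G_Q=2\partial_{12}W(x_Q)^2-2y_1y_2+2t_QY$, we obtain
\begin{equation}\label{id}
\sum_Q(G_Q+2R_Q)=\sum_{\text{face nodes}}2J(x)\big(t_x-y(E)\big)+\sum_{\text{vertices}}2A_1W\,A_2W+o(\dx^{-2}).
\end{equation}

\medskip\noindent\emph{Step 2: vertices.}
Write $w_k=w_k^\alpha$. By (d) and the Cauchy-Schwarz inequality,
\[
2A_1W\,A_2W\le\frac{(w_1A_1W+w_2A_2W)^2}{2w_1w_2}\le\Big(\frac{w_1}{w_2}+\frac{w_2}{w_1}\Big)\sum_E(o_++o_-)(x,E)^2 .
\]
The factor in front is at most $\frac{13}6$. By (b), the sum over all vertices is at most $\frac{13}{96}\sum_Ey(E)^2$. Each edge belongs to two cells, so
\[
\sum_Ey(E)^2=\sum_Q\Big((y_1-\zeta_3)^2+(y_2-\zeta_3)^2+\tfrac14(\zeta_1^2+\zeta_2^2)\Big)\le\sum_Q\Big(\tfrac65(y_1^2+y_2^2)+12R_Q\Big).
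\]
Therefore
\begin{equation}\label{vert}
\sum_{\text{vertices}}2A_1W\,A_2W\le\sum_Q\Big(\tfrac16(y_1^2+y_2^2)+\tfrac{13}8R_Q\Big)+o(\dx^{-2}).
\end{equation}

\medskip\noindent\emph{Step 3: face nodes.}
We share each face term between its two cells. Let $x$ be a face node of $Q$, and $I$ the median of $Q$ ending at $x$. Suppose $t_Q\ge0$, and abbreviate $t=t_Q$, $o=o_+(x,I)$ and $\tau=s(x,I)-o$. Define
\[
q(x,Q)=\begin{cases}\frac3{16}t^2+to+\frac43o^2=\max_{z\in\R}2z\big(t-\frac83(z-o)\big),&Q\text{ regular},\\[1mm] 2to+\big(2t\tau-\frac{16}3\tau^2\big)^+,&Q\text{ special}.\end{cases}
\]
In both cases $q\ge2to\ge0$. If $t_Q<0$, use the same formulas for $(-U,-W,-t)$. Marking the other cell at $x$ by a prime, we claim that
\begin{equation}\label{face}
2J(x)\big(t_x-y(E)\big)\le q+q' .
\end{equation}
By (a) and (c), $J\,y(E)\ge0$. If $t_Q$ and $t_{Q'}$ have different signs, both are negligible and \eqref{face} follows. By symmetry we may then assume $t_Q=t_{Q'}=t\ge0$. We may also assume $J>0$, since otherwise the left side is nonpositive. Then $x$ is high, and by (a) and (c) the left side is at most
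\[
B:=2J\big(t-\tfrac83(J-o-o')^+\big).
\]
Suppose one of the cells, say $Q$, is regular. If $J\le o'$, then $B\le2to'\le q'$. Otherwise, with $z=J-o'$,
\[
B\le2to'+2z\big(t-\tfrac83(z-o)\big)\le q'+q .
\]
If both cells are special, then $\tau,\tau'\ge0$ by (a), and $J=o+o'+\tau+\tau'$. So $B\le2tJ-\frac{16}3(\tau^2+\tau'^2)\le q+q'$. This proves \eqref{face}.

Put $H_Q=G_Q-\frac16(y_1^2+y_2^2)-\sum_xq(x,Q)$, the sum being over the four face nodes of $Q$. From \eqref{id}, \eqref{vert} and \eqref{face},
\begin{equation}\label{total}
\sum_Q\big(H_Q+\tfrac38R_Q\big)\le o(\dx^{-2}).
\end{equation}
We now bound $H_Q$ from below. By symmetry we take $t=t_Q\ge0$.

\medskip\noindent\emph{Step 4: special cells.}
By (a), $y_1,y_2\ge0$ and the four slopes $s$ add up to $Y\le2t$. At each face node,
\[
2ts-q=\min\big(2t\tau,\tfrac{16}3\tau^2\big)\ge Y\tau-\tfrac3{64}Y^2,
\]
and the left side vanishes if $\tau=0$. If all four overshoots $o$ vanish, then $2tY-\sum q\ge(1-\frac{12}{64})Y^2$. Otherwise at most three of the $\tau$ are nonzero, and $\sum\tau\ge\frac34Y$ by (b). In both cases $2tY-\sum q\ge\frac{39}{64}Y^2$. Since $2y_1y_2+\frac16(y_1^2+y_2^2)\le\frac7{12}Y^2$,
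\[
H_Q\ge2\partial_{12}W(x_Q)^2+\tfrac5{192}Y^2\ge C^{-1}|D^2W(x_Q)|^2 .
\]

\medskip\noindent\emph{Step 5: regular cells.}
Let $\nu=\frac12Y-t$ and $r=\big(\frac14(y_1-y_2)^2+\partial_{12}W(x_Q)^2\big)^{1/2}$. The eigenvalues of $D^2W(x_Q)+t\Id$ are $-\nu\pm r$. We first show that $|\nu|\le r/2$.

The piecewise constant functions with values $U(x_Q)$, $DU(x_Q)$, $D^2\Phi(x_Q)$ and $t_Q$ converge in $L^2$ to the corresponding terms of \eqref{deft}. So $F(x_Q,U,DU,D^2\Phi-t_Q\Id)$ is negligible. By lemma \ref{exp}, up to a negligible error,
\[
S[U](x_Q)=-\tr\big[a\,(D^2W(x_Q)+t\Id)\big]=(\nu-\omega r)\tr a,\qquad|\omega|\le\tfrac12 .
\]
Here $a$ is a convex combination of the $a^\alpha(x_Q)$. Its eigenvalue ratio is at most $3$, which gives the bound on $\omega$.

If $x_Q$ is not low, then $\hat U\le U$ at all its feet, so $S[U](x_Q)\le0$ and $\nu\le r/2$. If $x_Q$ is low, then $Y\le0$ by (a), so $\nu\le0$. In the same way, $\nu\ge-r/2$ if $x_Q$ is not high. If $x_Q$ is high, then $\nu>0$ because $Q$ is regular. So $|\nu|\le r/2$ in all cases.

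Direct computation gives
\[
G_Q=2r^2+2t^2-2\nu^2,\qquad y_1^2+y_2^2\le2(t+\nu)^2+2r^2,\qquad y_1^++y_2^+\le2t+\tfrac32r .
\]
By (b), $\sum q\le\frac34t^2+\frac14t(y_1^++y_2^+)+\frac1{12}(y_1^2+y_2^2)$. Hence
\[
H_Q\ge\tfrac32r^2+\tfrac14t^2-\tfrac52\nu^2-t\nu-\tfrac38tr\ge\tfrac78\big(r-\tfrac12t\big)^2+\tfrac1{32}t^2\ge C^{-1}\big(|D^2W(x_Q)|^2+t^2\big).
\]

\medskip\noindent\emph{Step 6: conclusion.}
By \eqref{total}, $D^2W(x_Q)$ and the $\zeta_i$ are negligible, and so is $t_Q$ on regular cells. So all the $y(I)$ are negligible. By (b), (c) and (d), $\|\mathcal JW\|_\Sigma\to0$ for suitable weights. Lemma \ref{pen} gives $\tn{W^0}\to0$, so all the jumps are negligible too. Thus $\tn W\to0$.
\end{proof}

\subsection{Convergence}

Proposition \ref{energy} says nothing about $t$ on special cells. It leaves open that the truncation cuts off the top of the solution and creates a plateau. We exclude this by an argument on four cells.

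\begin{proposition}\label{plateau}
We have $t=0$ almost everywhere, so $v$ solves $F(x,v,Dv,D^2v)=0$ almost everywhere.
\end{proposition}

\begin{proof}
Suppose that $\{t>0\}$ has positive measure. By proposition \ref{energy}, this set is covered by cells with a high center, up to a set whose measure tends to $0$. These cells lie in $\mathcal F_1\cap\mathcal F_2$. By \eqref{flat}, $Dv=0$ almost everywhere on $\{t>0\}$, and therefore also $D^2v=0$ there. By \eqref{deft}, there are $g>0$ and a subset $\Omega\subset\{t>0\}$ of positive measure on which $F(x,v,0,0)\le-2g$.

Since $\tn W\to0$ and $\Phi\to v$ in $H^2$, the piecewise constant function $m(Q)$ tends to $|Dv|+|D^2v|$ in $L^2$. Fix $\eta>0$, and let $\mathcal G$ be the union of the cells with a high center and $m(Q)\le\eta$. Then $|\Omega\setminus\mathcal G|\to0$. Translations are continuous in $L^1$, so for large $j$ there is a vertex $x_0$, within distance $C\dx$ of $\Omega$, whose four cells all belong to $\mathcal G$. By uniform convergence, for large $j$,
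\[
\sup_\alpha(c^\alpha U-\vartheta_jf^\alpha)\le-g\quad\text{on these four cells}.
\]
Hence, if $\eta$ is small, \eqref{trunc} shows that no node $x$ of these cells can satisfy
\begin{equation}\label{imp}
\mathcal D^\alpha\hat U(x)\ge-C\eta\quad\text{for all }\alpha .
\end{equation}

Let $x$ be the midpoint of an edge $E$ at $x_0$. Both adjacent centers are high, so $J(x)\ge-C\eps\eta$ by \eqref{fine}. By lemma \ref{exp}, $\mathcal D^\alpha U(x)\ge-C\eta$ for all $\alpha$. If $x$ were not high, we would have $\hat U\ge U$ at its feet, and \eqref{imp} would hold. So $x$ is high.

Now \eqref{fine} gives $s(x_0,E)\ge-C\eps\eta$ for all four edges at $x_0$. Thus $U(x_0+z)-U(x_0)\ge-Ch\eta$ at every foot of $x_0$. Since $\hat U(x_0+z)\ge\min(U(x_0+z),U(x_0))$, inequality \eqref{imp} holds at $x_0$. This is a contradiction.

The set $\{t<0\}$ is treated in the same way, with low nodes and reversed inequalities.
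\end{proof}

\begin{theorem}\label{th2}
Let $N=M=2$, and let assumptions \ref{A1} and \ref{A3} hold. The truncated scheme \eqref{trunc} has a solution whenever $h\sup c^\alpha\le1$. Let $\dx_j\to0$ and $h_j/\dx_j^2\to0$, and let $U_j$ be any solutions of \eqref{trunc} for these parameters. Then
\[
|\hat U_j-u|_0+|U_j-u|_0+\sum_Q\|U_j-u\|^2_{H^2(Q)}\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Solutions are the fixed points of the map $U\mapsto\inf_\alpha\{(1-hc^\alpha)\E\,\hat U(\cdot+Z)+hf^\alpha\}$ on nodal values. This map is continuous. Because of the truncation, it preserves the cube $|U|\le\sup_\alpha|f^\alpha|_0/\lambda$. Brouwer's theorem gives existence.

Suppose that $\tn{U_j}\to\infty$ along a subsequence, and put $\vartheta_j=1/\tn{U_j}$. The truncation is positively homogeneous, so $\vartheta_jU_j$ solves the scheme with data $\vartheta_jf^\alpha$. By propositions \ref{plateau} and \ref{reg}, its limit $v$ along a further subsequence is $0$. Proposition \ref{energy} then gives
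\[
1=\tn{\vartheta_jU_j}\le\tn W+C\|\Phi\|_{H^2}\to0,
\]
which is absurd.

So $\tn{U_j}$ is bounded, and we may apply the same propositions with $\vartheta_j=1$. Every subsequence has a further subsequence along which $v=u$, $\Phi\to u$ in $H^2$ and $\tn{U_j-\Phi}\to0$. This proves the convergence of $U_j$. That of $\hat U_j$ follows from the continuity of $u$.
\end{proof}

\begin{remark}
Under assumption \ref{A1} alone, the theorem also covers the one-dimensional scheme with a scalar volatility $\sigma^\alpha$. Apply it to functions of $x_1$, with the matrix $\frac{\sigma^\alpha}{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.
\end{remark}

\section{Comparison with published numerical tests}

We have run no new computations. Table \ref{tab} gives the errors on the three coarsest meshes of the first test of \cite{War19}. That test has Dirichlet conditions and a diffusion that vanishes for one control, so our theorems do not apply to it literally.

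\begin{table}[h]
\centering
\caption{Maximum errors in test case 1 of \cite{War19}, with $h=2\cdot10^{-4}$}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\dx$ & $\dx/h$ & $\eps$ & Linear & Quadratic & Cubic\\ \hline
0.2 & 1000 & 0.07 & 1.169 & 0.051 & 0.183\\
0.1 & 500 & 0.14 & 1.028 & 0.0065 & 0.0083\\
0.05 & 250 & 0.28 & 0.758 & 0.0012 & 0.0011\\ \hline
\end{tabular}
\end{table}

The accuracy of the quadratic scheme is in line with our results. The table shows two further effects. The error of the linear scheme is as large as the solution, and the cubic scheme, whose nodes are the Gauss-Lobatto points, is no better than the quadratic one. Both effects have a counterpart in a model problem.

\begin{proposition}
Let $N=P=1$, $\sigma=\sqrt2$, $b=0$, $c=1$, $u=\sin2\pi x$ and $f=u-u''$. Let $\dx\to0$ and $h=o(\dx^2)$, and let $U$ solve the scheme without truncation.
\begin{enumerate}
\item[(i)] With linear interpolation, $|U|_0\to0$.
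\item[(ii)] With cubic interpolation at the Gauss-Lobatto nodes, $\liminf|U-u|_0/\dx^2>0$.
\item[(iii)] With quadratic interpolation, $|U-u|_0=O(\dx^2)$. With cubic interpolation at the cell ends and the Gauss points, $|U-u|_0=o(\dx^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (i), $\mathcal D$ is $1/(\sqrt2\eps)$ times the usual second difference quotient, of which $f$ is an eigenfunction. So $|U|_0=O(\eps)$. Part (iii) is theorem \ref{th1} with $\mu=\delta=1$.

For (ii), suppose that $|U-u|_0=o(\dx^2)$ along a subsequence. The interior nodes are $x_Q\pm\dx/(2\sqrt5)$. There $\mathcal DU=U''$, and the scheme gives $U''=u''+o(\dx^2)$. So on each cell $U''$ is the linear interpolant of $u''$, up to $o(\dx^2)$. Hence $u''-U''=O(\dx^2)$, and its mean over $Q$ is
\[
\tfrac18\big(\tfrac13-\tfrac15\big)\dx^2u^{(4)}(x_Q)+o(\dx^2).
\]
At a cell end, $\mathcal DU=[U']/\sqrt{2h}+u''+O(\dx^2)$, where $[U']$ is the jump of the derivative. The scheme then gives $[U']=O(\sqrt h\dx^2)=o(\dx^3)$. Integrating by parts twice,
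\[
\int(u-U)u''=\sum_Q\int_Q(u''-U'')u-\sum[U']u=\frac{\dx^2}{60}\int u^{(4)}u+o(\dx^2).
\]
Since $\int u^{(4)}u=8\pi^4$, this contradicts our supposition.
\end{proof}

The gain in order from collocating at Gauss points is classical \cite{dBS73}. The proposition shows that, for very small time steps, it also bears on the choice of the interpolation nodes of a semi-Lagrangian scheme.

\end{document}
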